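\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The price of stability in reduced rank regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nuclear norm penalization is stable but biased, rank penalization is discontinuous, and the adaptive nuclear norm was introduced as a compromise. We determine how good any such compromise can be, by studying the minimax prediction risk over all estimators whose fitted values are $L$-Lipschitz in the response. For $L=1$, a class that contains every convex penalization, the nuclear norm of the fitted matrix is an exactly minimax penalty for every design, dimension and rank. When the rank is of smaller order than the dimensions, we find the sharp asymptotic risk for every $L$, and attain it by an adaptive nuclear norm estimator with explicit weights. There is a phase transition: stability costs nothing if and only if $L$ is at least an explicit constant, which never exceeds two. For square problems the risk falls from three times the unrestricted minimax risk at $L=1$ to the unrestricted minimax risk at $L=2$. The critical constant remains exact when the rank is a small positive fraction of the dimensions. For any fraction below one, a Lipschitz constant that does not grow with the dimensions suffices.
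\end{abstract}

\section{Introduction}

Consider the multivariate regression model
\begin{equation}
Y=XC+E,\label{model}
\end{equation}
where $Y$ is $n\times q$, the $n\times p$ design $X$ has rank $r_x$, and $E$ has independent $N(0,\sigma^2)$ entries with $\sigma$ known. The coefficient matrix has rank at most $r$. Throughout,
\[
m=\min(r_x,q),\qquad k=\max(r_x,q),\qquad 1\le r<m,\qquad D=r(m+k-r),
\]
so that $D$ is the number of free parameters in $XC$.

Two penalties dominate the subject. The rank penalty \citep{bunea} hard-thresholds the singular values of the least squares fit, and an arbitrarily small change in $Y$ can add or remove a whole component. The nuclear norm penalty \citep{yuan} has no such jumps, but it shrinks even the strongest components. \citet{chen} proposed to bridge the two with the adaptive nuclear norm (ANN) criterion
\begin{equation}
\tfrac12\|Y-XC\|_F^2+\lambda\sum_i w_id_i(XC),\qquad 0\le w_1\le w_2\le\cdots,\label{ann}
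\end{equation}
where $d_i(\cdot)$ is the $i$th largest singular value. They showed that \eqref{ann} is solved by soft-thresholding the $i$th singular value of the least squares fit at $\lambda w_i$. They also obtained the rate $r(r_x+q)$ for power weights. Other smooth rules have followed \citep{josse,yang}. Since hard and soft thresholding already have this rate, a rate cannot tell us what a bridge gains, or which bridge is best.

We pose this as a constrained minimax problem. Call an estimator \emph{$L$-stable} if
\[
\|X\hat C(Y)-X\hat C(Y')\|_F\le L\|Y-Y'\|_F\qquad\text{for all }Y,Y'.
\]
Contamination of size $\epsilon$ then moves the fit by at most $L\epsilon$, and the error $\|X\hat C-XC\|_F$ has sub-Gaussian fluctuations of scale $L\sigma$. Define
\begin{equation}
R_L=\inf_{\hat C\ L\text{-stable}}\ \sup_{r(C)\le r}\ \sigma^{-2}\E\|X\hat C-XC\|_F^2.\label{RL}
\end{equation}
The competing estimators need not come from a penalty, act on singular values, or have low rank.

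The closest work is that of \citet{dg}. They computed the maximum risk of soft-thresholding and proved that every estimator has maximum risk at least $D-r$. For square problems of small rank the two differ by a factor of three, and they asked whether other estimators close this gap. For fixed rank, \citet{shabalin} and \citet{gd17} found the asymptotically best singular value shrinker. It has infinite slope at its threshold, so it is not $L$-stable for any $L$. For vectors, the conflict between stability and accuracy was emphasized by \citet{breiman}, and it motivates firm shrinkage \citep{gao} and the minimax concave penalty \citep{zhang}. Barriers for convex penalties in sparse regression are given by \citet{bellec} and \citet{celentano}. \citet{chakraborty} study minimax risk under a different constraint, stability to the replacement of one observation. None of these works determines \eqref{RL}.

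We obtain three results. Section~\ref{s2} evaluates $R_1$ in finite samples and shows that no convex penalty improves on $\lambda\|XC\|_*$. Section~\ref{s3} finds the limit of $R_L/D$ for every $L$ when $r=o(m)$, and the ANN weights that attain it. The limit equals one exactly when $L$ is at least a critical constant $L_*\le2$. Section~\ref{s4} treats ranks proportional to the dimensions, where the signal components interact. Together these results give an optimality theory for both choices made in \eqref{ann}: penalizing $XC$ rather than $C$, and using increasing weights. The proofs are in the Appendix.

\section{Stability and convex penalization}\label{s2}

The part of $Y$ orthogonal to the column space of $X$ is independent noise. Averaging an estimator over it preserves $L$-stability and does not increase the risk. After a rotation, a rescaling and possibly a transposition, \eqref{RL} is therefore the minimax risk of $L$-Lipschitz maps $\delta$ in the model
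\begin{equation}
Y=\Theta+Z\in\R^{m\times k},\qquad r(\Theta)\le r,\label{canon}
\end{equation}
with standard Gaussian $Z$. We write $R_L(m,k,r)$ when the dimensions matter. For an odd function $\eta$ and a singular value decomposition $Y=U\Diag(d)V^\T$, put $\eta(Y)=U\Diag\{\eta(d_j)\}V^\T$. The following standard facts show that the stable class is large.

\begin{proposition}\label{p:stable}
(i) If $\mathcal P(C)+\frac12(1-1/L)\|XC\|_F^2$ is convex, then a minimizer of $\frac12\|Y-XC\|_F^2+\mathcal P(C)$ is $L$-stable. In particular, every convex penalty gives a $1$-stable estimator.

(ii) If $\eta$ is $L$-Lipschitz, so is $Y\mapsto\eta(Y)$. In particular, the ANN estimator with power weights $w_i=d_i^{-\gamma}$ is $(1+\gamma)$-stable.
\end{proposition}

The parameter space is unbounded, so $R_L=\infty$ for $L<1$. At the first finite value, the problem can be solved exactly.

\begin{theorem}\label{t:convex}
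Let $Z_0$ be an $(m-r)\times(k-r)$ standard Gaussian matrix. Then
\begin{equation}
R_1=D+\min_{\tau\ge0}\Big[r\tau^2+\E\sum_j\{d_j(Z_0)-\tau\}_+^2\Big].\label{R1}
\end{equation}
This risk is attained by the penalty $\sigma\tau\|XC\|_*$ at the minimizing $\tau$.
\end{theorem}

The right side of \eqref{R1} is the maximum risk of optimally tuned soft-thresholding \citep{dg,oymak}. The new assertion is that no $1$-stable estimator does better. This covers the nuclear norm of $C$, its combination with a ridge penalty, and all weighted nuclear norms with decreasing weights, whatever the design.

\section{Optimal adaptive nuclear norm penalization}\label{s3}

\subsection{The weights}

Fix an aspect ratio $\beta\in[0,1]$ and let $e=1+\sqrt\beta$. Define
\[
y(x)=\frac{\{(1+x^2)(\beta+x^2)\}^{1/2}}{x},\qquad v(x)=\frac{\beta}{x^2}+\frac{(1-\beta)^2}{y(x)^2}\qquad(x>\beta^{1/4}),
\]
and put $y(x)=e$ and $v(x)=1+\beta-x^2$ for $0\le x\le\beta^{1/4}$. In units of $\sqrt k$, the noise spectrum ends at $e$, and a signal of size $x$ is observed at $y(x)$. The shrinker of \citet{shabalin} and \citet{gd17} is
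\[
\xi(y)=\big[\{y-(1-\beta)/y\}^2-4\beta\big]^{1/2}\qquad(y\ge e).
\]
It is increasing and strictly concave, with $\xi(e)=0$ and $\xi(y)-y\to0$. For $L\ge1$, let
\begin{equation}
\eta_L(y)=\min\{L(y-e),\,\xi(y)\}\quad(y\ge e),\qquad \eta_L(y)=0\quad(0\le y\le e).\label{etaL}
\end{equation}
On $[e,\infty)$ this function is concave with slope in $[1,L]$. Hence it is $L$-Lipschitz, and the amount of shrinkage $y-\eta_L(y)$ is non-increasing there.

Take $\beta=m/k$, and let $\tilde d_i$ be the singular values of the least squares fit. The weights
\begin{equation}
\lambda w_i=\sigma\sqrt k\,\{t_i-\eta_L(t_i)\},\qquad t_i=\max\{e,\ \tilde d_i/(\sigma\sqrt k)\},\label{weights}
\end{equation}
satisfy the order constraint in \eqref{ann}. In model \eqref{canon} the resulting ANN estimator is $\sqrt k\,\eta_L(Y/\sqrt k)$. It is $L$-stable, requires one singular value decomposition, and does not use $r$.

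\subsection{The minimax risk}

Writing $y=y(x)$, define
\begin{align}
F_\beta(L)&=1+\frac1{1+\beta}\sup_{x>\beta^{1/4}}\Big[\{\xi(y)-L(y-e)\}_+^2-v(x)\Big],\label{F}\\
L_*(\beta)&=\sup_{x>\beta^{1/4}}\frac{\xi(y)-v(x)^{1/2}}{y-e}.\label{Lstar}
\end{align}
Letting $x\to\infty$ shows that $F_\beta(L)\ge1$. Equality holds if and only if $L\ge L_*(\beta)$.

\begin{theorem}\label{t:frontier}
Suppose that $m/k\to\beta\in[0,1]$ and $r=o(m)$. Then, for every $L\ge1$,
\[
R_L/D\to F_\beta(L).
\]
The limit is attained by the ANN estimator with weights \eqref{weights}. The upper bound for this estimator requires only $r=o(k)$.
\end{theorem}

\begin{proposition}\label{p:two}
For all $\beta\in[0,1]$ we have $1<L_*(\beta)\le2$. Moreover, $L_*(1)=2$ and $L_*(0)=4-2\sqrt2$.
\end{proposition}

Thus the ANN estimator with $L=2$ is asymptotically minimax among \emph{all} estimators, at every aspect ratio. For square problems no estimator with a smaller Lipschitz constant has this property. In that case
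\[
F_1(L)=1+\tfrac12\sup_{x>1}\big[\{2L-(L-1)x-(L+1)/x\}_+^2-x^{-2}\big],
\]
which takes the following values, rounded to two decimals.
\begin{center}
\begin{tabular}{l|ccccc}
\hline
$L$&1&1.1&1.25&1.5&$\ge2$\\
$F_1(L)$&3&1.80&1.45&1.20&1\\
\hline
\end{tabular}
\end{center}
For fixed rank, the corresponding ratios are $2.5$ for classical reduced rank regression and $1.5$ for the best hard threshold \citep{gd14}. A Lipschitz constant of $1.25$ already improves on both.

Formula \eqref{additive} in the Appendix also gives the maximum risk of power weights with the threshold at $e$. For $\beta=1$, numerical evaluation gives the ratio $1.09$ for $\gamma=1$, where $L=2$, and $1.003$ for $\gamma=2$, where $L=3$. This agrees with the empirical preference for $\gamma=2$ in \citet{chen}.

\section{The critical constant for large rank}\label{s4}

When $r$ is proportional to the dimensions, the risk is no longer a sum of rank-one risks. The relevant aspect ratio is then that of the block left after removing the signal. Put
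\[
a=m-r,\qquad N=k-r.
\]

\begin{theorem}\label{t:large}
Suppose that $a\to\infty$, $r=O(a)$, $a/N\to\beta\in[0,1]$ and $r/N\to\rho\in[0,\infty)$.
\begin{enumerate}
\item[(i)] If $1\le L<L_*(\beta)$, then $\liminf R_L/D>1$.
\item[(ii)] There is $\rho_0(\beta)>0$ such that, if $\rho\le\rho_0(\beta)$, then $R_L/D\to1$ for all $L\ge L_*(\beta)$.
\item[(iii)] For every $\rho$ there is $L_0(\beta,\rho)<\infty$ such that $R_L/D\to1$ for all $L\ge L_0(\beta,\rho)$.
\end{enumerate}
\end{theorem}

For square problems, the critical constant is therefore exactly $2$ on a whole interval of rank fractions. When $m/k\to0$, it is exactly $4-2\sqrt2$ for every limiting fraction $r/m$ below one. Part (iii) shows that the lower bound of \citet{dg} can be reached at every such fraction without giving up stability. Averaging two estimators shows that $R_L$ is convex in $L$. Hence (i) and (iii) also imply that every $L>1$ gives a strict asymptotic improvement on all convex penalties.

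Part (ii) does not follow from Theorem~\ref{t:frontier} by continuity. At $L=L_*$ there is a signal size at which the rule \eqref{etaL} has no risk to spare, so any interaction between components matters. Our estimator lowers its threshold in proportion to the number of moderate singular values. This gains more risk than the interaction loses. A matching reduction in slope pays for the dependence of the threshold on the data.

\section{Discussion}

Convex penalization has a definite cost in reduced rank regression, and the nuclear norm of $XC$ is the best that it offers. The discontinuity of rank penalization is not needed to remove that cost.

Two questions remain open at proportional rank. We have not found the limit of $R_L/D$ for $1<L<L_*$. We also do not know whether one can take $L_0(\beta,\rho)=L_*(\beta)$ for all $\rho$. The proofs give no numerical values for $\rho_0$ and $L_0$, and the estimators in Theorem~\ref{t:large} are less explicit than \eqref{weights}. It would also be useful to treat an unknown error variance, since estimating it uses part of the Lipschitz budget.

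\appendix
\section*{Technical details}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}

Below, $\|\cdot\|$ is the Frobenius or Euclidean norm, and $c,C$ are positive constants.

\subsection*{Proof of Proposition \ref{p:stable}}

In (i), the criterion minus $\|XC\|^2/(2L)$ is convex. Adding the resulting quadratic growth inequalities at the minimizers $\hat C,\hat C'$ for $Y,Y'$ gives $\|X\hat C-X\hat C'\|^2\le L\langle Y-Y',X\hat C-X\hat C'\rangle$.

For (ii), let $H=\left(\begin{smallmatrix}0&Y\\Y^\T&0\end{smallmatrix}\right)$ be the dilation of $Y$, with eigenpairs $(\lambda_i,h_i)$, and define $H'$ likewise. For any function $f$,
\[
\|f(H)-f(H')\|^2=\sum_{i,j}\langle h_i,h_j'\rangle^2\{f(\lambda_i)-f(\lambda'_j)\}^2.
\]
For odd $\eta$, the matrix $\eta(H)$ is the dilation of $\eta(Y)$, and (ii) follows. The rule $(y-\lambda y^{-\gamma})_+$ has maximal slope $1+\gamma$. \qed

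\medskip
We record a refinement. Let $\alpha$ be even and monotone on $[0,\infty)$, and suppose that the plane curve $(\eta,\alpha)$ is $L$-Lipschitz. The same identity and the Hoffman--Wielandt inequality give
\begin{equation}
\|\eta(Y)-\eta(Y')\|^2+\sum_j\{\alpha(d_j(Y))-\alpha(d_j(Y'))\}^2\le L^2\|Y-Y'\|^2.\label{curve}
\end{equation}

\subsection*{Proof of Theorem \ref{t:convex}}

Averaging over left and right orthogonal transformations increases neither the Lipschitz constant nor the maximum risk. In lower bounds we may thus assume that $\delta(UYV^\T)=U\delta(Y)V^\T$.

\begin{lemma}\label{l:peel}
For $0\le s\le r$, $R_L(m,k,r)\ge s(m+k-s)+R_L(m-s,k-s,r-s)$.
\end{lemma}

\begin{proof}
Let $\delta$ be $L$-Lipschitz with maximum risk $R<\infty$. Partition matrices after row and column $s$. Put $\Theta_0=I_s\oplus0$ and $T=\{A:A_{22}=0\}$, so that $\dim T=s(m+k-s)$. The maps $Y\mapsto\delta(t\Theta_0+Y)-t\Theta_0$ are $L$-Lipschitz, and the risk bound makes them uniformly bounded at the origin. Along a sequence $t\to\infty$ they converge locally uniformly to a map $\delta_\infty$.

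Let $r(A_{22})\le r-s$. Adding $A_{21}(tI+A_{11})^{-1}A_{12}$ to the block $A_{22}$ gives matrices $A_t\to A$ with $r(t\Theta_0+A_t)\le r$. By Fatou's lemma, $\delta_\infty$ has risk at most $R$ at $A$. In particular, $\delta_\infty(Y+A)-A$ is bounded over $A\in T$ for each $Y$.

Average this expression over growing cubes in $T$, and take a subsequential limit $\bar\delta$. It is $L$-Lipschitz and obeys the same risk bound. It commutes with translations in $T$, so
\begin{equation}
\bar\delta(Y)=Y-\Gamma(Y_{22})\label{Gamma}
\end{equation}
for some matrix-valued $\Gamma$. By independence, the coordinates in $T$ contribute $\dim T+\E\|\Gamma_T\|^2$ to its risk, where $\Gamma_T$ is the projection on $T$. The remaining block is an $L$-Lipschitz estimator in the smaller problem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:convex}]
Apply this construction with $s=r$ to an equivariant $1$-Lipschitz $\delta$. Let $g(Y)=Y-\delta(Y)$, and let $\mathcal C$ be the closed convex hull of its range. This set is orthogonally invariant. Since $\delta$ is $1$-Lipschitz,
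\[
\langle g(t\Theta_0+Y)-g(Y'),\ t\Theta_0+Y-Y'\rangle\ge0\qquad\text{for all }Y,Y'.
\]
Divide by $t$ and pass to the limit. Every value of $Y-\delta_\infty(Y)$ maximizes $\langle\cdot,\Theta_0\rangle$ over $\mathcal C$. The maximizers form a closed convex set, so the same holds for every value of $\Gamma$. Denote the maximum by $r\tau$, where $\tau\ge0$ is a constant.

Then $\tr\Gamma_{11}=r\tau$, so $\|\Gamma_T\|^2\ge r\tau^2$. Some diagonal entry of $\Gamma_{11}$ is at most $\tau$. In $\Theta_0$, replace the corresponding coordinate pair by the leading singular pair of $\Gamma_{22}$. This gives an orthogonal transform of $\Theta_0$, whose inner product with $\Gamma$ is at most $r\tau$ by invariance. Hence $d_1(\Gamma_{22})\le\tau$. The risk of \eqref{Gamma} at zero is therefore at least
\[
D+r\tau^2+\E\sum_j\{d_j(Z_{22})-\tau\}_+^2.
\]

For completeness we give the upper bound, following \citet{oymak}. Take $\Theta$ non-negative diagonal and supported on the leading $r\times r$ block. Let $\Gamma=\tau I_r\oplus B$, where $B$ is $Z_{22}$ with its singular values clipped at $\tau$. Soft-thresholding at $\tau$ is $1$-Lipschitz and maps $\Theta+\Gamma$ to $\Theta$. Its risk is thus at most $\E\|Z-\Gamma\|^2$, which equals the last display.
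\end{proof}

\subsection*{An expansion of the risk}

From now on we divide \eqref{canon} by $\sqrt N$. The noise entries have variance $1/N$, and the target risk is $D/N$. We assume that $N\to\infty$, $a/N\to\beta$ and $r=O(N)$, and write $d_j=d_j(Y)$. Let $W$ be an $a\times N$ noise matrix and $e_N=1+(a/N)^{1/2}$. We use three facts.

First, $Y$ and $W$ can be coupled so that
\begin{equation}
d_{r+j}\le d_j(W)\quad(1\le j\le a);\qquad\text{moreover,}\quad \E\sum_j\{d_j(W)-e_N\}_+^2\to0.\label{couple}
\end{equation}
Indeed, take $\Theta$ supported on the first $r$ columns. Project $Y$ on $a$ orthonormal directions orthogonal to its own first $r$ columns. The other columns are independent noise, so the result is $(0,W)$, and interlacing applies. For the second claim, $\Pr\{d_1(W)>e_N+t\}\le\exp(-Nt^2/2)$, so $N\{d_1(W)-e_N\}_+^2$ is bounded in $L^2$. By the Marchenko--Pastur law, $N^{-1}\#\{j:d_j(W)>e_N\}\to0$ in $L^2$. Now apply the Cauchy--Schwarz inequality.

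Second, if $\Theta$ has rank one and fixed singular value $x$, then $d_1\to y(x)$ in probability. For $x>\beta^{1/4}$, the leading singular vectors of $Y$ also satisfy $u_1^\T\Theta v_1\to\xi(y(x))$ \citep{bgn,shabalin,gd17}. Assigning the value $t$ to this pair gives the limiting loss
\begin{equation}
x^2-2t\xi(y(x))+t^2=1+\beta-s(x,t),\qquad s(x,t)=v(x)-\{t-\xi(y(x))\}^2.\label{slack}
\end{equation}
We call $s$ the slack. Note that $v(x)\ge c/(1+x^2)$.

Third, let $g$ be odd, smooth and Lipschitz, and put $\eta(y)=y-g(y)$. For a symmetric finite measure $\nu$, let $\tilde\nu=\nu+(1-\beta)\delta_0$ and
\[
Q(g,\nu)=2\iint\frac{g(y)-g(t)}{y-t}\,d\nu(y)\,d\tilde\nu(t)-\int g^2d\nu .
\]
Let $Q_N$ be the same functional with $a/N$ in place of $\beta$, and let $\hat\nu=(2N)^{-1}\sum_j(\delta_{d_j}+\delta_{-d_j})$. The divergence of $Y\mapsto g(Y)$ is \citep{candes}
\[
\sum_jg'(d_j)+(k-m)\sum_j\frac{g(d_j)}{d_j}+\sum_{i\ne j}\frac{d_ig(d_i)-d_jg(d_j)}{d_i^2-d_j^2}.
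\]
Stein's identity therefore reads
\begin{equation}
\E\|\eta(Y)-\Theta\|^2=\frac{mk}N-N\,\E Q_N(g,\hat\nu)-\E\int\Big\{g'(y)-\frac{g(y)}y\Big\}d\hat\nu(y).\label{stein}
\end{equation}

Call $\eta$ \emph{regular} if it is odd, infinitely differentiable and zero on $[0,e]$, and if $g(y)=y-\eta(y)$ extends analytically to a neighbourhood of infinity with $g(\infty)=0$. List the singular values of $\Theta$, padded with zeros, as $x_1,\dots,x_r$ in any order. Put
\[
y_i=y(x_i),\qquad \omega_i=(1+x_i^2)^{-1},\qquad \epsilon_i=(\omega_1+\dots+\omega_i)/N.
\]

\begin{lemma}\label{l:exp}
Let $\eta$ be regular. Let $f$ be even, smooth, compactly supported and constant near $[-e,e]$. Uniformly in $\Theta$,
\begin{align}
\E\|\eta(Y)-\Theta\|^2&=\E\|\eta(W)\|^2+\frac DN-\sum_{i\le r}s(x_i,\eta(y_i))+O\Big(\sum_{i\le r}\epsilon_i\omega_i\Big)+o(r),\label{expa}\\
\E\sum_{j\le r}f(d_j)&=\sum_{i\le r}f(y_i)+O\Big(\sum_{i\le r}\epsilon_i\omega_i\Big)+o(r).\label{expb}
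\end{align}
The implied constants depend only on $\beta$, $\eta$, $f$ and an upper bound for $r/N$. The errors are uniform over a line segment of regular functions.
\end{lemma}

\begin{proof}
Take $\Theta$ diagonal. Let $Y_0$ be the $a\times N$ noise block of $Y$. Obtain $Y_i$ from $Y_{i-1}$ by restoring the row and column that carry $x_i$. For non-real $z$, define
\begin{gather*}
G_i(z)=\frac1N\sum_j\frac z{z^2-d_j(Y_i)^2},\qquad \tilde G_i=G_i+\frac{1-a/N}z,\\
\Delta_i=N(G_i-G_{i-1}),\qquad \zeta_i=(z-\E G_i)(z-\E\tilde G_i).
\end{gather*}
We restrict $z$ to a bounded set and write $b=|\im z|$. All $o(1)$ terms are uniform in $i$ and $\Theta$, and locally uniform in $z\notin\R$.

\emph{Step 1: one increment.} Let $H_i$ be the dilation of $Y_i$ and $P_i(z)=\det(z-H_i)$. Then $2\Delta_i$ is the logarithmic derivative of $P_i/P_{i-1}$, and $|\Delta_i|\le C/b$ by interlacing. Write $R=(z-H_{i-1})^{-1}$ in blocks. Let $h_1,h_2,h_0$ be the noise in the new column, row and corner. The Schur complement formula gives
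\[
P_i/P_{i-1}=(z-h_1^\T R_{11}h_1)(z-h_2^\T R_{22}h_2)-(x_i+h_0+h_1^\T R_{12}h_2)^2.
\]
Given $Y_{i-1}$, the three forms have means $G_{i-1}$, $\tilde G_{i-1}$ and $0$, and variances $O(N^{-1}b^{-2})$. Also $G_{i-1}-\E G_{i-1}\to0$ in $L^2$ by the Gaussian Poincar\'e inequality. Hence
\[
\omega_iP_i/P_{i-1}=\omega_i(\zeta_{i-1}-x_i^2)+o_P(1).
\]
If $A$ and $B$ have imaginary parts at least $b$, then $|AB-x^2|=|A|\,|B-x^2/A|\ge b^2$. Together with $|\zeta_i|\le Cb^{-2}$, this gives $|\zeta_i-x^2|\ge cb^4(1+x^2)$. Put $\Lambda(\zeta,x)=\zeta'/\{2(\zeta-x^2)\}$. Cauchy's estimate and the boundedness of $\Delta_i$ now yield
\begin{equation}
\E|\Delta_i-\Lambda(\zeta_{i-1},x_i)|=o(1),\qquad |\Lambda(\zeta_{i-1},x_i)|\le Cb^{-7}\omega_i.\label{inc}
\end{equation}

\emph{Step 2: removing the interaction.} By the Marchenko--Pastur law, $\E G_0$, $\E\tilde G_0$ and $\zeta_0$ have limits $G$, $\tilde G$ and $\zeta$ that depend only on $\beta$. Summing \eqref{inc} gives $|\E G_i-G|\le Cb^{-7}\epsilon_i+o(1)$. Substituting this into $\Lambda$ and using Cauchy's estimate again, we get an absolute exponent $M$ such that
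\begin{equation}
\E|\Delta_i-\Lambda(\zeta,x_i)|\le Cb^{-M}\epsilon_i\omega_i+o(1).\label{inc2}
\end{equation}

\emph{Step 3: integration.} Each function $\phi\in\{g,g^2,f\}$ has a Helffer--Sj\"ostrand representation
\[
\phi(t)=\int\mu_\phi(z)(z-t)^{-1}dA(z),
\]
where $dA$ is area measure, $\mu_\phi$ has compact support, and $\mu_\phi=O(b^{M'})$ for any prescribed $M'$. To obtain it, glue a Taylor extension of $\phi$ to its analytic continuation near infinity, and apply the Cauchy--Pompeiu formula. For the matrix $Y_i$, the functional $Q_N$ then equals $\int(2\mu_gG_i\tilde G_i-\mu_{g^2}G_i)\,dA$. The $i$th increment of $NQ_N$ is
\[
\int\{2\mu_g(G_i+\tilde G_{i-1})-\mu_{g^2}\}\Delta_i\,dA.
\]
Apart from the densities $\mu_\phi$, all factors are bounded by fixed powers of $1/b$, so dominated convergence applies to the $o(1)$ terms. By Steps 1 and 2, the expected increment is $\tau(x_i)+O(\epsilon_i\omega_i)+o(1)$, where
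\[
\tau(x)=\int\{2\mu_g(G+\tilde G)-\mu_{g^2}\}\Lambda(\zeta,x)\,dA.
\]
Subtract \eqref{stein} for $Y_0$ from \eqref{stein} for $Y$. We have $mk-aN=D$. The last terms differ by $O(r/N)$, by interlacing and because $g'(y)-g(y)/y$ has bounded variation. This proves \eqref{expa} with $\tau(x_i)$ in place of the slack.

\emph{Step 4: identification.} The function $\tau$ depends only on $\beta$ and $\eta$. Take $r=1$ and $a=\lfloor\beta N\rfloor$, so that $e_N\le e$. By \eqref{couple}, both $\eta(W)$ and the part of $\eta(Y)$ beyond its first component vanish in mean square. Then \eqref{slack} gives $\tau(x)=s(x,\eta(y(x)))$.

The same argument applies to $\sum_jf(d_j(Y_i))$, whose increment is $\int\mu_f\Delta_i\,dA$. Outside an event of exponentially small probability, $\sum_{j>r}f(d_j)=af(0)=\sum_jf(d_j(Y_0))$. The case $r=1$ identifies the main term as $f(y(x))$, which proves \eqref{expb}. Along a line segment of functions, $\mu_g$ and $\mu_{g^2}$ can be taken polynomial in the parameter. This gives the last assertion.
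\end{proof}

\subsection*{Proof of Theorem \ref{t:frontier}}

\emph{Upper bound.} Assume only $r=o(k)$, so that $D/N\sim(1+\beta)r$. For $L=1$ the estimator is soft-thresholding at $\sqrt m+\sqrt k$. The upper bound in the proof of Theorem~\ref{t:convex} and \eqref{couple} give the ratio $1+e^2/(1+\beta)=F_\beta(1)$.

Now let $\eta^{(N)}$ be uniformly Lipschitz rules that vanish on $[0,e_N]$ and converge uniformly to a rule $\eta$ with $\eta(y)-y\to0$. Given $h>0$, choose a regular $\tilde\eta$ that vanishes near $[0,e]$ and is uniformly within $h$ of $\eta$. By \eqref{couple},
\[
\E\|\eta^{(N)}(Y)-\tilde\eta(Y)\|^2\le4rh^2+o(1),\qquad\E\|\tilde\eta(W)\|^2\to0.
\]
Apply \eqref{expa}, in which $\epsilon_i\le r/N\to0$, and let $h\to0$. Uniformly in $\Theta$,
\begin{equation}
\E\|\eta^{(N)}(Y)-\Theta\|^2=\sum_{i\le r}\{1+\beta-s(x_i,\eta(y_i))\}+o(r).\label{additive}
\end{equation}
For $L>1$ the estimator defined by \eqref{weights} has this form with $\eta=\eta_L$. Each summand is at most $(1+\beta)F_\beta(L)$.

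\emph{Lower bound.} Let $r=o(m)$, and let $\delta$ be equivariant and $L$-Lipschitz with maximum risk $O(r)$. Equivariance under sign changes shows that $\delta$ preserves diagonal matrices. Thus $\delta(Y)=\sum_j\psi_j(d)u_jv_j^\T$, where $\psi$ is $L$-Lipschitz and commutes with permutations. Exchanging two coordinates gives
\begin{equation}
|\psi_i(d)-\psi_j(d)|\le L|d_i-d_j|.\label{swap}
\end{equation}

Fix $x>\beta^{1/4}$, write $y=y(x)$, and take $\Theta=xI_r\oplus0$. Let $d$ and $d^0$ be the singular values of $Y$ and of its noise matrix. Apply \eqref{expb} to arbitrarily narrow bumps at $y$. Since $d_1$ has bounded moments, we obtain
\begin{equation}
\E\sum_{j\le r}(d_j-y)^2=o(r).\label{top}
\end{equation}
Put $b_j=u_j^\T\Theta v_j$ and $\bar b=r^{-1}\sum_{j\le r}b_j$. Apply \eqref{additive} to a regular rule that vanishes near $[0,e]$ and equals one at $y$. By \eqref{couple} and \eqref{top}, its risk is also $r(x^2-2\E\bar b+1)+o(r)$. Hence $\E\bar b\to\xi(y)$.

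Choose integers $K$ with $r=o(K)$ and $K=o(m)$. The Marchenko--Pastur law and the convergence of the extreme singular values to $1\pm\sqrt\beta$ give $\max_j(d^0_j-d^0_{j+K})=o_P(1)$. By interlacing, $d^0_{j+r}\le d_j\le d^0_{j-r}$ whenever the indices are in range. Also $d_m\ge1-\sqrt\beta-o_P(1)$, as one sees by deleting the signal columns. Therefore
\[
\max_{j>r}|d_j-d_j^0|=o_P(1),\qquad\sum_{j>r}|d_j-d^0_j|=O_P(r).
\]
Combining this with \eqref{top} gives
\begin{equation}
\|d-d^0\|^2=r(y-e)^2+o_P(r).\label{move}
\end{equation}

The risk bound implies $\|\psi(d)\|^2=O_P(r)$. Each $d_j$ with $j>r$ has $K$ neighbours within a distance that is uniformly $o_P(1)$. So \eqref{swap} gives $\max_{j>r}|\psi_j(d)|=o_P(1)$. The risk bound at $\Theta=0$ gives $\max_{j}|\psi_j(d^0)|=o_P(1)$ in the same way, now over all $j$. Let $\hat t=r^{-1}\sum_{j\le r}\psi_j(d)$. Stability and \eqref{move} yield
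\[
|\hat t|\le L(y-e)+o_P(1).
\]
By \eqref{swap} and \eqref{top}, $\sum_{j\le r}\{\psi_j(d)-\hat t\}^2=o_P(r)$. Since $|b_j|\le x$ and $\sum_j|b_j|\le rx$,
\[
r^{-1}\|\delta(Y)-\Theta\|^2\ge x^2-2\hat t\,\bar b+\hat t^2-o_P(1).
\]
The variable $\hat t$ is $L$-Lipschitz in $Y$, so its variance tends to zero. The loss is non-negative and $\bar b$ is bounded. The lower limit of the risk divided by $r$ is thus at least
\[
\min_{|t|\le L(y-e)}\{x^2-2t\xi(y)+t^2\}=1+\beta-v(x)+\{\xi(y)-L(y-e)\}_+^2.
\]
Taking the supremum over $x$ completes the proof. \qed

\subsection*{Proof of Proposition \ref{p:two}}

For large $x$ the numerator in \eqref{Lstar} is $y-O(1/y)$, so $L_*>1$. Put $u=\sqrt\beta/x$, $A=x-u$ and $B=x+u$. Then
\[
y^2=A^2+e^2=B^2+(1-\sqrt\beta)^2,\qquad \xi(y)=AB/y\le A.
\]
Let $t=(y-B)/2$. We have $t\le(1-\sqrt\beta)^2/(2y)$ and $u+t=(y-A)/2\le e^2/(2y)$. Hence
\[
(u+t)^2\le u^2+2t(u+t)\le u^2+(1-\beta)^2/y^2=v(x).
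\]
It follows that $\xi(y)-v(x)^{1/2}\le(3A-y)/2\le2(y-e)$, because $3A+4e\le5y$. For $\beta=1$, equality holds at $x=2$. For $\beta=0$ the ratio in \eqref{Lstar} is $(y^2-2)/(y^2-y)$, whose maximum over $y>1$ is $4-2\sqrt2$. \qed

\subsection*{Proof of Theorem \ref{t:large}(i)}

Since $F_\beta(L)>1$, there are $c,\epsilon>0$ such that eventually
\[
R_L(a+r',N+r',r')\ge(1+c)\,r'(a+N+r')\qquad\text{for all }1\le r'\le\epsilon a.
\]
Otherwise a subsequence with $r'=o(a)$ would contradict Theorem~\ref{t:frontier}. Take $r'=\min(r,\lfloor\epsilon a\rfloor)$. Lemma~\ref{l:peel} with $s=r-r'$ gives $R_L\ge D+c\,r'(a+N+r')$. As $r=O(a)$, the last term is at least a fixed multiple of $D$. \qed

\subsection*{Proof of Theorem \ref{t:large}(ii)}

Lemma~\ref{l:peel} gives $R_L\ge D$, so only upper bounds are needed in (ii) and (iii). When $\rho=0$ they follow from Theorem~\ref{t:frontier}. We therefore assume $\rho>0$, which implies $\beta>0$. Let $L=L_*(\beta)$.

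\emph{Step 1: a family of rules.} The slack of $\eta_L$ is non-negative. It is positive near the corner $t_0>e$ at which the line in \eqref{etaL} meets $\xi$. Round this corner within a small neighbourhood, keeping the rule concave on $[e,\infty)$ and the slack positive in that neighbourhood. Call the result $\eta^0$. Put $t_1=t_0+1$ and $t_2=t_0+3$. On $[t_1,\infty)$ we have $\eta^0=\xi$, with slope at most $\xi'(t_1)<L$.

Let $\chi$ be smooth and non-increasing on $[e,\infty)$, equal to $t_1+1-y$ on $[e,t_1]$, and zero beyond $t_2$. Extend it linearly down to zero at $e-h'$, by zero on $[0,e-h']$, and then as an odd function. The width $h'$ is chosen later. Put $\eta^\theta=\eta^0+\theta\chi$.

Wherever the slack of $\eta^0$ vanishes, we have $\eta^0<\xi$ and $\chi\ge1$. Its derivative in $\theta$ is therefore positive there. By compactness, there are $c_1,\theta_0>0$ such that, for $0\le\theta\le\theta_0$,
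\begin{equation}
s(x,\eta^\theta(y(x)))\ge
\begin{cases}c_1\theta,&y(x)\le t_2,\\ c_1/(1+x^2),&y(x)>t_2.\end{cases}\label{gain}
\end{equation}
Since $1+\beta-\sqrt\beta\ge3/4$, we can fix a small $h>0$ such that $4L^2h^2\le1/4$ and
\begin{equation}
s(x,t)\ge1/2\qquad\text{if }y(x)\le e+2h\text{ and }0\le t\le3Lh.\label{edge}
\end{equation}
Decrease $\theta_0$ so that $\theta_0\chi(e)\le Lh$ and $c_1\theta_0\le1/4$.

Let $\alpha$ be even, smooth and non-increasing on $[0,\infty)$, equal to one on $[0,t_2]$ and zero beyond $t_2+1$. Define
\[
\hat\theta=\frac KN\sum_{j\le r}\alpha(d_j)^2,\qquad \mathcal T=\big\{Y:\#\{j:d_j>e-h'\}\le\rho_1N\big\},
\]
and set $\delta(Y)=\eta^{\hat\theta}(Y)$ on $\mathcal T$. We choose $K$ large, and then $\rho_1$, $h'$ and $\rho_0$ small, in that order. The constants $C$ below do not depend on these four choices. Eventually $0\le\hat\theta\le2K\rho_0$, so the last choice makes $\hat\theta$ as small as we need.

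\emph{Step 2: stability.} For small $\theta$, the slope of $\eta^\theta$ lies in $[0,1/2]$ on $[0,e]$, in $[0,L-\theta]$ on $[e,t_1]$, and in $[0,\xi'(t_1)]$ beyond $t_1$. Since $\alpha$ varies only beyond $t_2$, the curve $(\eta^\theta,c_2\alpha)$ is $(L-\theta)$-Lipschitz for a fixed $c_2>0$.

Take $Y,Y'\in\mathcal T$ with values $\theta\ge\theta'$ of $\hat\theta$, and let $A^2=\sum_j\{\alpha(d_j)-\alpha(d'_j)\}^2$. Then
\[
\theta-\theta'\le2\sqrt\theta\,(\sqrt\theta-\sqrt{\theta'})\le2(\theta K/N)^{1/2}A,\qquad\|\chi(Y')\|\le\chi(e)(\rho_1N)^{1/2}.
\]
By \eqref{curve} and the Cauchy--Schwarz inequality,
\begin{align*}
\|\delta(Y)-\delta(Y')\|&\le\|\eta^\theta(Y)-\eta^\theta(Y')\|+2\chi(e)(\theta K\rho_1)^{1/2}A\\
&\le(1+CK\rho_1\theta)^{1/2}(L-\theta)\|Y-Y'\|\le L\|Y-Y'\|,
\end{align*}
provided that $K\rho_1$ is small. Kirszbraun's theorem extends $\delta$ to an $L$-Lipschitz map on all matrices.

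Choose $h'$ so that the limiting number of singular values of $W$ above $e-2h'$ is less than $\rho_1N/3$, and let $\rho_0<\rho_1/3$. By \eqref{couple} and Gaussian concentration, $\Pr(Y\notin\mathcal T)$ is exponentially small, uniformly in $\Theta$. Also $\Theta\in\mathcal T$, so $\|\delta(Y)-\Theta\|\le L\|Y-\Theta\|+C\sqrt r$. The event $Y\notin\mathcal T$ thus contributes $o(1)$ to the risk.

\emph{Step 3: comparison with a regular rule.} The variance of $\hat\theta$ tends to zero. Up to $o(N)$, the risk of $\delta$ therefore equals that of $\eta^\theta$ with $\theta=\E\hat\theta$.

Given $d$, the singular vectors of $Y$ have density proportional to $\exp(N\sum_jd_ju_j^\T\Theta v_j)$ with respect to Haar measure. Changing the sign of $u_j$ shows that $\E(u_j^\T\Theta v_j\mid d)\ge0$. Consequently, if $\eta\ge\tilde\eta$ on $[0,\infty)$, then
\begin{equation}
\E\|\eta(Y)-\Theta\|^2\le\E\|\tilde\eta(Y)-\Theta\|^2+\E\sum_j(\eta^2-\tilde\eta^2)(d_j).\label{compare}
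\end{equation}
Let $\kappa$ be an even smooth cutoff with values in $[0,1]$, zero on $[0,e+h/2]$ and one beyond $e+h$. The rules $\kappa\eta^\theta$, $0\le\theta\le\theta_0$, form a segment of regular functions that does not depend on $h'$. Let $f$ be an even smooth cutoff with values in $[0,1]$, one on $[0,e+h]$ and zero beyond $e+2h$. By \eqref{couple}, the expected number of $j>r$ with $d_j>e$ is $o(N)$. For $\eta=\eta^\theta$ and $\tilde\eta=\kappa\eta^\theta$, the last term of \eqref{compare} is thus at most
\begin{equation}
C\rho_1N\theta^2+4L^2h^2\,\E\sum_{j\le r}f(d_j)+o(N).\label{extra}
\end{equation}

\emph{Step 4: the risk.} Order the signals so that $x_1\le\dots\le x_r$, and put
\[
u=N^{-1}\#\{i:y_i\le t_2\},\qquad U=N^{-1}\sum_{i:\,y_i>t_2}\omega_i.
\]
In the first group $\epsilon_i\le u$, and in the second $\epsilon_i\le2\rho_0$. Hence $\sum_i\epsilon_i\omega_i\le N(u^2+2\rho_0U)$. For small $\rho_0$, formula \eqref{expb} applied to $\alpha^2$ gives
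\[
K(u/2-C\rho_0U)-o(1)\le\theta\le CK(u+U)+o(1).
\]
By \eqref{edge}, the bounds \eqref{gain} also hold for $s(x,(\kappa\eta^\theta)(y(x)))-4L^2h^2f(y(x))$. Combining Lemma~\ref{l:exp}, \eqref{compare} and \eqref{extra}, and using $u,U\le1$, we get
\begin{align*}
\frac1N\Big\{\E\|\delta(Y)-\Theta\|^2-\frac DN\Big\}
&\le-c_1\theta u-c_1U+C(u^2+\rho_0U+\rho_1\theta^2)+o(1)\\
&\le-(c_1K/2-C-CK^2\rho_1)\,u^2\\
&\qquad-(c_1-CK\rho_0-CK^2\rho_1)\,U+o(1).
\end{align*}
With the stated order of choices, both brackets are positive. The bound is uniform in $\Theta$, and $D$ is of order $N^2$. Hence $\limsup R_L/D\le1$. \qed

\subsection*{Proof of Theorem \ref{t:large}(iii)}

Again $\beta,\rho>0$. Multiply $\xi$ by a smooth cutoff that vanishes near $[0,e]$ and rises to one within a short distance of $e$. This gives a regular rule $y-g_0(y)$ with slack at least $c/(1+x^2)$ for all $x$. By \eqref{expa}, there is $\epsilon_*>0$ such that this rule has risk at most $D/N+o(N)$ whenever $\epsilon_r<\epsilon_*$.

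For the other signals, let $\mathcal K$ be the set of vague limits of $\E\hat\nu$ along sequences with limiting ratios $\beta,\rho$ and with $\epsilon_r\ge\epsilon_*$. These measures have mass at most $\beta+\rho$. A diagonal argument shows that $\mathcal K$ is closed, so it is vaguely compact. The next lemma uses the free Fisher information and Cram\'er--Rao inequality of \citet{voiculescu}; see \citet{bg} for the rectangular theory.

\begin{lemma}\label{l:fisher}
For each $\nu\in\mathcal K$ there is an odd, smooth, compactly supported $g$ with $Q(g,\nu)>\beta$.
\end{lemma}

\begin{proof}
We first show that $\nu$ has a bounded density. Let $\im z>0$, and let $H$ be the dilation of $Y$. The Stieltjes transform $\hat G$ of $\hat\nu$ is $N^{-1}\sum_{i\le m}\{(z-H)^{-1}\}_{ii}$. By the Schur complement formula, the $i$th summand has modulus at most $(\im z+h^\T Bh)^{-1}$. Here $h$ is row $i$ of $Y$, and $-B$ is the imaginary part of the column block of the resolvent with that row removed. The matrix $B$ is positive semidefinite and independent of $h$. It has operator norm at most $1/\im z$, and $N^{-1}\tr B\ge|\im\hat G|-o(1)$.

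By Anderson's inequality, removing the mean of $h$ can only increase the expectation of this bound. The centred quadratic form concentrates at $N^{-1}\tr B$, and $\hat G$ concentrates at its mean. The transform $G_\nu$ of $\nu$ therefore satisfies $|\im G_\nu|^2\le\beta+\rho$. So $\nu$ has a bounded density $\varphi$.

Since $\epsilon_r\ge\epsilon_*$, at least $\epsilon_*N/2$ of the $x_i$ are bounded by a fixed constant. Weyl's inequality then shows that $\nu$ has mass greater than $\beta$. Let $\varphi_0$ be the restriction of $\varphi$ to an interval $[-t,t]$ of mass $\beta$. By \eqref{couple} and $\E\|W\|^2=a$, we have $\int(t^2-y^2)_+d\nu\ge t^2\beta-\beta$. Equivalently,
\begin{equation}
\int y^2\varphi_0\le\beta.\label{moment}
\end{equation}

For any even, bounded, integrable density $\phi$, put
\[
\mathcal H\phi(y)=\mathrm{p.v.}\!\int\frac{\phi(t)}{y-t}\,dt,\qquad S_\phi=2\mathcal H\phi+\frac{1-\beta}y,\qquad J(\phi)=\int S_\phi^2\,\phi.
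\]
Then $Q(g,\phi\,dy)=\int(2gS_\phi-g^2)\phi$. Its supremum over odd smooth $g$ of compact support in $\R\setminus\{0\}$ is $J(\phi)$. We claim that
\begin{equation}
J(\phi)=\frac{4\pi^2}3\int\phi^3+(1-\beta)^2\int\frac{\phi}{y^2},\label{fisher}
\end{equation}
where the last term is absent if $\beta=1$.

The function $(\mathcal H\phi-i\pi\phi)^3$ is the boundary value of a function in the Hardy space $H^1$, so its integral vanishes. Taking imaginary parts gives $\int(\mathcal H\phi)^2\phi=(\pi^2/3)\int\phi^3$. This settles $\beta=1$. If $\beta<1$ and $\int\phi/y^2=\infty$, both sides of \eqref{fisher} are infinite. Otherwise the cross term vanishes by dominated convergence, because
\[
2\int\frac{y\,\mathcal H\phi(y)}{y^2+b^2}\,\phi(y)\,dy=\Big\{\int\frac{b\,\phi(y)}{y^2+b^2}\,dy\Big\}^2\to0\qquad(b\to0).
\]
This proves \eqref{fisher}.

If $J(\varphi)=\infty$, the lemma holds. Otherwise \eqref{fisher} gives $J(\varphi)>J(\varphi_0)$. Finally, $\int yS_{\varphi_0}\varphi_0=\beta^2+(1-\beta)\beta=\beta$. The Cauchy--Schwarz inequality and \eqref{moment} give $J(\varphi_0)\ge\beta$.
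\end{proof}

For $g$ as in the lemma, the kernel of $Q(g,\cdot)$ vanishes at infinity, so $Q(g,\cdot)$ is vaguely continuous. By compactness there are $g_1,\dots,g_M$ and $c_3>0$ such that $\max_jQ(g_j,\nu)\ge\beta+c_3$ on $\mathcal K$. Define
\[
\pi_j=\{Q(g_j,\hat\nu)-\beta\}_+\quad(1\le j\le M),\qquad\pi_0=\Big(c_3-\sum_{j\ge1}\pi_j\Big)_+,
\]
and
\[
\delta(Y)=Y-\frac{\sum_{j=0}^M\pi_j\,g_j(Y)}{\sum_{j=0}^M\pi_j}.
\]
The denominator is at least $c_3$. Each $Q(g_j,\hat\nu)$ has partial derivatives $O(1/N)$ in the singular values. The normalized weights are therefore $O(N^{-1/2})$-Lipschitz in $Y$. Each $g_j$ is bounded and Lipschitz, so $g_j(Y)$ is Lipschitz and has norm $O(N^{1/2})$. Thus $\delta$ is $L_0$-Lipschitz, with $L_0$ depending only on $\beta$ and $\rho$.

Take any sequence of signals. Pass to a subsequence along which $\E\hat\nu$ has a vague limit $\nu$ and $\epsilon_r$ stays on one side of $\epsilon_*$. By concentration, the normalized weights converge in $L^2$ to their values at $\nu$. Replacing them by these constants changes the risk by $o(N)$.

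If a rule with $j\ge1$ has positive limiting weight, then $Q(g_j,\nu)>\beta$. By \eqref{stein}, its risk is at most $mk/N-a+o(N)=D/N+o(N)$. If the rule with $j=0$ has positive limiting weight, then $\nu\notin\mathcal K$. In that case $\epsilon_r<\epsilon_*$, and its risk obeys the same bound. By convexity of the loss, so does the risk of $\delta$. The sequence of signals was arbitrary, so $\limsup R_{L_0}/D\le1$. \qed

\begin{thebibliography}{99}
\bibitem[Bellec(2018)]{bellec} Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
\bibitem[Benaych-Georges(2009)]{bg} Benaych-Georges, F. (2009). Rectangular random matrices, entropy, and Fisher's information. \emph{J. Operator Theory} 62, 371--419.
\bibitem[Benaych-Georges and Nadakuditi(2012)]{bgn} Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Mult. Anal.} 111, 120--135.
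\bibitem[Breiman(1996)]{breiman} Breiman, L. (1996). Heuristics of instability and stabilization in model selection. \emph{Ann. Statist.} 24, 2350--2383.
\bibitem[Bunea et al.(2011)]{bunea} Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39, 1282--1309.
\bibitem[Cand\`es et al.(2013)]{candes} Cand\`es, E. J., Sing-Long, C. A. and Trzasko, J. D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. \emph{IEEE Trans. Signal Process.} 61, 4643--4657.
\bibitem[Celentano and Montanari(2022)]{celentano} Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50, 170--196.
\bibitem[Chakraborty et al.(2026)]{chakraborty} Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
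\bibitem[Chen et al.(2013)]{chen} Chen, K., Dong, H. and Chan, K.-S. (2013). Reduced rank regression via adaptive nuclear norm penalization. \emph{Biometrika} 100, 901--920. arXiv:1201.0381.
\bibitem[Donoho and Gavish(2014)]{dg} Donoho, D. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. \emph{Ann. Statist.} 42, 2413--2440.
\bibitem[Gao and Bruce(1997)]{gao} Gao, H.-Y. and Bruce, A. G. (1997). WaveShrink with firm shrinkage. \emph{Statist. Sinica} 7, 855--874.
\bibitem[Gavish and Donoho(2014)]{gd14} Gavish, M. and Donoho, D. L. (2014). The optimal hard threshold for singular values is $4/\sqrt3$. \emph{IEEE Trans. Inform. Theory} 60, 5040--5053.
\bibitem[Gavish and Donoho(2017)]{gd17} Gavish, M. and Donoho, D. L. (2017). Optimal shrinkage of singular values. \emph{IEEE Trans. Inform. Theory} 63, 2137--2152.
\bibitem[Josse and Sardy(2016)]{josse} Josse, J. and Sardy, S. (2016). Adaptive shrinkage of singular values. \emph{Statist. Comput.} 26, 715--724.
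\bibitem[Oymak and Hassibi(2016)]{oymak} Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.} 16, 965--1029.
\bibitem[Shabalin and Nobel(2013)]{shabalin} Shabalin, A. A. and Nobel, A. B. (2013). Reconstruction of a low-rank matrix in the presence of Gaussian noise. \emph{J. Mult. Anal.} 118, 67--76.
\bibitem[Voiculescu(1993)]{voiculescu} Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. \emph{Commun. Math. Phys.} 155, 71--92.
\bibitem[Yang et al.(2026)]{yang} Yang, G., Wang, Z. and Yang, G. (2026). Smooth hard-thresholding for singular values with Stein's unbiased risk estimate. arXiv:2606.06632.
\bibitem[Yuan et al.(2007)]{yuan} Yuan, M., Ekici, A., Lu, Z. and Monteiro, R. (2007). Dimension reduction and coefficient estimation in multivariate linear regression. \emph{J. R. Statist. Soc.} B 69, 329--346.
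\bibitem[Zhang(2010)]{zhang} Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38, 894--942.
\end{thebibliography}

\end{document}
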